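\documentclass{amsart}
\usepackage{fullpage,bm,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tens}[1]{\bm{\mathcal{#1}}}
\def\tA{{\tens{A}}}\def\tB{{\tens{B}}}\def\tE{{\tens{E}}}\def\tF{{\tens{F}}}
\def\tG{{\tens{G}}}\def\tM{{\tens{M}}}\def\tU{{\tens{U}}}\def\tV{{\tens{V}}}
\def\tX{{\tens{X}}}\def\tY{{\tens{Y}}}\def\tZ{{\tens{Z}}}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sweep}{Sweep}

\begin{document}

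\title{Conjugate gradient acceleration of randomized Kaczmarz sweeps for t-product systems with factorized operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomized Kaczmarz methods can solve a t-product system $\tU\tV\tX=\tY$ using a few slices of each factor at a time. The guarantees of Castillo et al.\ require about $1/\lambda$ block projections, where $\lambda$ is the smallest eigenvalue of an expected projector. Nesterov momentum reduces this to $\sqrt{q/\lambda}$, where $q$ is a variance constant of the sampling distribution. We show that drawing one short random sequence of blocks per factor, and replaying it inside the conjugate gradient method, needs only $\widetilde O((1+s)\sqrt{q/\eta})$ projections. Here $\eta\le 1/q$ is any threshold and $s$ is the largest number of eigenvalues below it at a single frequency. The smallest eigenvalue enters only through a logarithm. The method stores a constant number of iterates and needs no knowledge of $\lambda$, $\eta$ or $s$. For systems with $l$ lateral slices, $s$ improves to $s/l$ at twice the cost per projection. The results cover consistent and inconsistent outer systems and general block sampling. The main tool is a spectral lower bound for a single random sweep.
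\end{abstract}
\maketitle

\section{Introduction}

Large linear systems and regression problems are a basic computational task in imaging, statistics and machine learning. Kaczmarz-type methods suit these problems because each step reads only a few equations, and they have been extended from matrices to tensors under the t-product~\cite{MM}. In applications such as the recovery of repeatedly blurred images, the operator is available as a product, and the system takes the form
\begin{equation}\label{eq:full}
\tU\tV\tX=\tY,
\end{equation}
with nonzero factors $\tU\in\R^{m\times m_1\times p}$ and $\tV\in\R^{m_1\times n\times p}$, data $\tY\in\R^{m\times l\times p}$ and unknown $\tX\in\R^{n\times l\times p}$. One can avoid forming $\tU\tV$ by working with the \emph{outer system} $\tU\tZ=\tY$ and the \emph{inner system} $\tV\tX=\tZ$.

Castillo et al.~\cite{Fac} interlace randomized block Kaczmarz steps on these two systems. Their main theorem gives linear convergence at a rate set by the smallest eigenvalues of the expected block projectors. A single nearly singular direction, at a single frequency of either factor, therefore determines the cost. We solve the same problems with the same projections and sampling distributions. Our bound depends on the square root of an eigenvalue threshold, which may be placed well above the smallest eigenvalue. Each eigenvalue below the threshold contributes only a logarithm.

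\subsection{Notation and Definitions}
Bold calligraphic letters denote tensors, and $\tM_{\tau::}$ consists of the row slices of $\tM$ indexed by $\tau$. For matrices, $A^*$ is the conjugate transpose, $A^\dagger$ the pseudoinverse, $\|A\|$ the spectral norm, and $\preceq$ the semidefinite order. The span of a list of matrices is the span of their columns. We write $\log_+x=\max\{\log x,0\}$, and $\widetilde O$ hides logarithmic factors.

\begin{definition}[\cite{KM}]
The \emph{Fourier slices} of $\tA\in\R^{m\times n\times p}$ are the matrices
\[
A_\omega=\sum_{j=1}^p\tA_{::j}\,e^{-2\pi\mathrm{i}\omega(j-1)/p},\qquad\omega=0,\dots,p-1.
\]
The \emph{t-product} $\tA\tX$, the transpose $\tA^*$ and the pseudoinverse $\tA^\dagger$ are the real tensors with Fourier slices $A_\omega X_\omega$, $A_\omega^*$ and $A_\omega^\dagger$.
\end{definition}

Parseval's identity reads $\|\tX\|_F^2=p^{-1}\sum_\omega\|X_\omega\|_F^2$. With $\|\tA\|=\max_\omega\|A_\omega\|$, it gives $\|\tA\tX\|_F\le\|\tA\|\|\tX\|_F$. We write $\tX\in\range(\tA)$ if the columns of $X_\omega$ lie in $\range(A_\omega)$ for every $\omega$.

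Throughout, $\tM$ stands for one of $\tU^*$, $\tU$ and $\tV$. Each comes with a probability distribution $\mathcal D_\tM$ on blocks of its row indices. Sampling rows of $\tU^*$ means sampling columns of $\tU$.

\begin{definition}
For a block $\tau$, let $P_{\tau,\omega}$ be the orthogonal projector onto $\range(((M_\omega)_{\tau:})^*)$. The \emph{expected projector} at frequency $\omega$ is $H_\omega=\E_{\tau\sim\mathcal D_\tM}P_{\tau,\omega}$. Its positive eigenvalues are $\lambda_{\omega,1}\le\lambda_{\omega,2}\le\cdots$, and $\lambda_\tM$ is the smallest of these over all frequencies.
\end{definition}

\begin{assumption}\label{as:cover}
For every $\tM$ that is sampled and every $\omega$, $\range(H_\omega)=\range(M_\omega^*)$.
\end{assumption}

This holds whenever every row belongs to a block of positive probability. Blocks may overlap and may be rank deficient. We also use the standard description of the block conjugate gradient (CG) method.

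\begin{fact}[\cite{OLeary}]\label{fact:cg}
Let $B\succeq0$, let the columns of $R$ lie in $\range(B)$, and put $\mathsf K_k=\spn\{R,BR,\dots,B^{k-1}R\}$. For each column $x$ of $B^\dagger R$, $k$ steps of block CG on $BX=R$, started at zero, return the vector $x_k\in\mathsf K_k$ that minimizes $(x_k-x)^*B(x_k-x)$.
\end{fact}

Concretely, let $D_j$ be a $B$-orthonormal basis of the $B$-orthogonal complement of $\mathsf K_{j-1}$ in $\mathsf K_j$. The iterate is $\sum_{j\le k}D_jD_j^*R$. One obtains $D_{j+1}$ by $B$-orthonormalizing $BD_j$ against $D_j$ and $D_{j-1}$ and discarding dependent columns. Thus each step applies $B$ once, and only a constant number of blocks is stored. All results below are for exact arithmetic.

\subsection{Related Work}
The block Kaczmarz update for $\tM\tX=\tY$ is
\begin{equation}\label{eq:step}
\tX\leftarrow\tX-\tM_{\tau::}^\dagger(\tM_{\tau::}\tX-\tY_{\tau::}).
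\end{equation}
We call it a \emph{projection}. Strohmer and Vershynin~\cite{SV} proved linear convergence for randomly chosen rows of a matrix. Zouzias and Freris~\cite{ZF} added column steps to treat inconsistent systems, and Ma and Molitor~\cite{MM} treated the t-product.

\subsubsection{Methods for Factorized Systems}
Interlaced steps on an outer and an inner system were introduced by Ma, Needell and Ramdas~\cite{MNR}, and Du~\cite{Du} extended them to regularized problems. The methods FacTBRK and FacTBREK of~\cite{Fac} are block tensor versions for consistent and inconsistent outer systems. Gauss--Seidel counterparts appear in~\cite{GS}. The iteration bounds in these papers grow like the reciprocal of a smallest eigenvalue.

\subsubsection{Accelerated Methods}
Nesterov momentum accelerates the Kaczmarz method~\cite{LW} and general randomized projections~\cite{Tu,GHRS}. If $\E[PH^\dagger P]\preceq qH$ and $\lambda$ is the smallest positive eigenvalue of $H=\E P$, the contraction factor in~\cite{GHRS} is $1-\sqrt{\lambda/q}$, with parameters tuned to $\lambda$ and $q$. This method can be applied to each factor of~\eqref{eq:full} in turn, so it is a stronger benchmark than~\cite{Fac}.

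Derezi\'nski, Needell, Rebrova and Yang~\cite{DNRY} combine momentum with blocks to remove the effect of \emph{large} outlying singular values. They ask whether Kaczmarz methods can also exploit \emph{small} isolated singular values, and whether row sampling can improve the guarantees of Krylov methods. Theorem~\ref{thm:single} and Subsection~\ref{sub:separation} address both questions. Ke and Luo~\cite{KL} obtain robust rates for a structured class of nearly singular systems, using a basis of an approximate kernel. Xiao, Li and Needell~\cite{XLN} obtain finite termination by enlarging a sketch at each step.

\subsubsection{Conjugate Gradient Methods}
Applying CG to a forward and backward Kaczmarz sweep is an idea of Bj\"orck and Elfving~\cite{BE}; see~\cite{BS} for blocks of rows and~\cite{KBHH} for CG under the t-product. Our algorithm is this method with a randomly sampled sweep, and our contribution is its analysis. Oswald and Zhou~\cite{OZ} bound the contraction of cyclic and shuffled sweeps. Their bounds deteriorate with the norm of the sum of the projectors, whereas Lemma~\ref{lem:sweep} does not.

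The behavior of CG in the presence of small isolated eigenvalues is classical~\cite{AL}. Lemma~\ref{lem:volume} is a block estimate in the spirit of Kaporin's determinant bound~\cite{Kap}. Appending Gaussian columns to block CG is analyzed by Chen, Huber, Lin and Zaid~\cite{CHLZ} as a way to remove large eigenvalues. The trade-off between block width and Krylov depth is studied for low-rank approximation in~\cite{CEMMR}.

\subsection{Contributions}
We first define the constants that appear in the algorithms and bounds.

\begin{definition}\label{def:const}
Fix $0<\delta\le1/2$. Let $q_\tM\ge1$ be any number such that
\begin{equation}\label{eq:q}
\E\big[P_{\tau,\omega}H_\omega^\dagger P_{\tau,\omega}\big]\preceq q_\tM H_\omega\qquad\text{for all }\omega.
\end{equation}
Put $\chi_\tM=1+\|\tM\|\,\E\|\tM_{\tau::}^\dagger\|$ and, for $\eta>0$,
\[
\Delta_\tM(\eta)=\max_\omega\sum_i\log_+\frac{\eta}{\lambda_{\omega,i}},\qquad
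L_\tM=\log\frac{72\,q_\tM m_1p}{\delta},\qquad
K_\tM=\frac{m_1\,l\,p\,q_\tM\,\chi_\tM}{\lambda_\tM\,\delta}.
\]
\end{definition}

Condition~\eqref{eq:q} is the one used in~\cite{GHRS}. It always holds with $q_\tM=1/\lambda_\tM$. If every block has probability at least $\pi_0$, then $\pi_0P_{\tau,\omega}\preceq H_\omega$, so it also holds with $q_\tM=1/\pi_0$. For uniform sampling from a partition, one may therefore take $q_\tM$ to be the number of blocks.

Given blocks $\tau_1,\dots,\tau_N$, let $\Sweep(\tX;\tY)$ be the result of applying~\eqref{eq:step} to $\tX$ with $\tau=\tau_1,\dots,\tau_N,\tau_N,\dots,\tau_1$, in this order. Define $\tB$ by $\tB\tX=\tX-\Sweep(\tX;\bm0)$. This tensor is never formed. Its Fourier slices are
\begin{equation}\label{eq:B}
B_\omega=I-S_\omega^*S_\omega,\qquad S_\omega=(I-P_{\tau_N,\omega})\cdots(I-P_{\tau_1,\omega}).
\end{equation}
Algorithm~\ref{alg:single} solves one system within a budget of $t$ projections. Its parameter $b$ is a number of auxiliary lateral slices and may be zero.

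\begin{algorithm}
\caption{Conjugate gradients on a random sweep (SweepCG)}\label{alg:single}
\begin{algorithmic}[1]
\Procedure{SweepCG}{$\tM,\tY,t,b$}
\State Set $N=\lceil4q_\tM L_\tM\rceil$ and draw $\tau_1,\dots,\tau_N\sim\mathcal D_\tM$ independently.
\State Draw $\tG$ with $b$ lateral slices and independent $\mathcal N(0,1/p)$ entries.
\State Compute $\tF=\Sweep(\bm0;\tY)$ and $\tB\tG$ together in one sweep.
\State Run $k=\lfloor t/(2N)\rfloor-1$ steps of block CG on $B_\omega X=[F_\omega,\ B_\omega G_\omega]$, for all $\omega$ in parallel.
\State \Return the tensor whose Fourier slices are the first $l$ columns of the results.
\EndProcedure
\end{algorithmic}
\end{algorithm}

One sweep applies $B_\omega$ at all frequencies, so the algorithm makes $2N(k+1)\le t$ projections, each on at most $l+b$ lateral slices. The CG bases $D_j$ have at most $\operatorname{rank}B_\omega\le\sum_i|\tau_i|$ columns. The remaining work in a CG step is therefore at most of the order of one sweep with dense blocks. Besides the list of blocks, a constant number of tensors with $l+b$ lateral slices is stored.

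For~\eqref{eq:full} we treat the factors in succession, with independent randomness.

\begin{algorithm}
\caption{Factorized SweepCG (FacSweepCG) and its extended version}\label{alg:fac}
\begin{algorithmic}[1]
\Procedure{FacSweepCG}{$\tU,\tV,\tY,t,b$}
\State $\widetilde\tY=\tY$; in the extended version, $\widetilde\tY=\textsc{SweepCG}(\tU^*,\tU^*\tY,t,b)$.
\State $\tZ^{(t)}=\textsc{SweepCG}(\tU,\widetilde\tY,t,b)$
\State $\tX^{(t)}=\textsc{SweepCG}(\tV,\tZ^{(t)},t,b)$
\State \Return $\tX^{(t)}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Only the sampled row slices of $\tU^*\tY$ are needed. The two versions use no more projections of each kind than $t$ iterations of FacTBRK and FacTBREK, respectively. Our main result has the same hypotheses on the system as~\cite[Theorem~1]{Fac}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumption~\ref{as:cover} hold, let $0<\varepsilon,\delta\le1/2$ and $0\le b\le m_1$, and put $w=\max\{b,1\}$. Let $K$ be the largest $K_\tM$ among the tensors sampled, and define
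\[
t_\tM=L_\tM^{3/2}\min_{0<\eta\le1/q_\tM}\sqrt{\frac{q_\tM}{\eta}}\left(\frac{\Delta_\tM(\eta)}{w}+\log\frac K\varepsilon\right).
\]
\begin{enumerate}
\item Assume that $\tU\tZ=\tY$ has exactly one solution $\tZ^\ddagger$ and that $\tV\tX=\tZ^\ddagger$ is solvable, with least-norm solution $\tX^\ddagger$. If $t\ge C\max\{t_\tU,t_\tV\}$, then with probability at least $1-\delta$ Algorithm~\ref{alg:fac} satisfies
\[
\|\tX^{(t)}-\tX^\ddagger\|_F\le\varepsilon\|\tX^\ddagger\|_F.
\]
\item Assume that $\|\tU\tZ-\tY\|_F$ has exactly one minimizer $\tZ^\ddagger$ and that $\tV\tX=\tZ^\ddagger$ is solvable, with least-norm solution $\tX^\ddagger$. If $t\ge C\max\{t_{\tU^*},t_\tU,t_\tV\}$, the same conclusion holds for the extended version.
\end{enumerate}
\end{theorem}

Corollary~\ref{cor:ms} gives a version that converges linearly in mean square.

\begin{remark}\label{rem:compare}
Suppose that at each frequency at most $s$ of the $\lambda_{\omega,i}$ lie below $\eta\le1/q_\tM$. Then $\Delta_\tM(\eta)\le s\log(1/\lambda_\tM)$. Up to logarithms, the numbers of projections required for $\tM$ compare as follows.
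\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}\hline
FacTBRK and FacTBREK~\cite{Fac} & $1/\lambda_\tM$\\\hline
Momentum on each factor~\cite{GHRS} & $\sqrt{q_\tM/\lambda_\tM}$\\\hline
Theorem~\ref{thm:main} with $b=0$ & $(1+s)\sqrt{q_\tM/\eta}$\\\hline
Theorem~\ref{thm:main} with $b=l\le m_1$ & $(1+s/l)\sqrt{q_\tM/\eta}$\\\hline
\end{tabular}
\end{center}
The threshold occurs only in the analysis, so the algorithm attains the best choice automatically. For $q_\tM\le1/\lambda_\tM$, the choice $\eta=\lambda_\tM$, $s=0$ shows that our bound never exceeds either earlier bound by more than logarithmic factors. If $s$, $\eta$ and $q_\tM$ stay fixed as $\lambda_\tM\to0$, the dependence on $1/\lambda_\tM$ drops from polynomial to logarithmic.
\end{remark}

\begin{remark}
Both additional tensor dimensions help. The CG coefficients are chosen separately at each frequency, so $\Delta_\tM$ is a maximum over $\omega$ and not a sum. In Remark~\ref{rem:compare}, the matricized expected projector may thus have $sp$ eigenvalues below $\eta$. The $l$ lateral slices pay for $b=l$ auxiliary ones, which divide $\Delta_\tM$ by $l$ and at most double the cost of a projection.
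\end{remark}

\begin{remark}
In the table we read the contraction factors $\alpha_\tU,\alpha_\tV,\beta_\tU$ of~\cite{Fac} as $1-\lambda_\tU$, $1-\lambda_\tV$, $1-\lambda_{\tU^*}$, thereby ignoring zero eigenvalues, and we take the slowest as the rate. The December 2024 version of~\cite[Theorem~1(2)]{Fac} displays a product of the inner and outer factors, each raised to the power $\lfloor t/2\rfloor$. That form needs correction. Take $p=l=1$, $U=V=I_2$ and $Y=e_2$. Sample single rows and columns of $U$ uniformly, and sample the blocks $\{1,2\}$ and $\{1\}$ of $V$ with probabilities $7/8$ and $1/8$. The displayed bound is $O(t^24^{-t})$. However, with probability $2^{-t}$ the second row of $U$ is never used, and then the error equals $1$.
\end{remark}

\subsection{Organization of the paper}
Subsection~\ref{sub:lemmas} proves three lemmas on random sweeps and Krylov spaces. Subsection~\ref{sub:single} analyzes SweepCG with a perturbed right-hand side, and Subsection~\ref{sub:fac} proves Theorem~\ref{thm:main}. Section~\ref{sec:examples} evaluates the bounds on two families of systems.

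\section{Convergence Analysis}

We work one frequency at a time. The lemmas are stated on an $r$-dimensional inner product space, which may be real or complex.

\subsection{Fundamental Lemmas}\label{sub:lemmas}
The first lemma bounds a random sweep from below by the expected projector, scaled by $q$ and truncated at $1$. It holds in all directions at once, which is what allows the sweep to be reused. The proof reconstructs a vector from the steps that the sweep takes on it.

\begin{lemma}\label{lem:sweep}
Let $P_1,P_2,\dots$ be independent, identically distributed orthogonal projectors. Suppose that $H=\E P_1$ is invertible and $\E[P_1H^{-1}P_1]\preceq qH$ with $q\ge1$. Let $0<\gamma<1$, $L\ge\log(8qr/\gamma)$, $N=\lceil4qL\rceil$ and $S=(I-P_N)\cdots(I-P_1)$. With probability at least $1-\gamma$,
\[
I-S^*S\succeq\frac1{36L}\,qH(I+qH)^{-1}.
\]
\end{lemma}

\begin{proof}
Note that $L\ge2$ and $8\le N\le5qL$. Put $J=qH(I+qH)^{-1}$, so that $0\prec J\preceq I$ and $J^{-1}=I+(qH)^{-1}$.

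\emph{Step 1: auxiliary projectors.} Let $Q_j$ be the orthogonal projector onto $J^{-1/2}\range(P_j)$, that is,
\[
Q_j=J^{-1/2}(P_jJ^{-1}P_j)^\dagger J^{-1/2}.
\]
The inequality $1/x\ge1-x/4$ for $x>0$, applied on $\range(P_j)$, gives $(P_jJ^{-1}P_j)^\dagger\succeq P_j-\frac14P_jJ^{-1}P_j$. By hypothesis $\E[P_jJ^{-1}P_j]\preceq2H$. Hence
\begin{equation}\label{eq:EQ}
\E Q_j\succeq\tfrac12J^{-1/2}HJ^{-1/2}=\tfrac12\big(H+q^{-1}I\big).
\end{equation}
Let $R_0=I$ and $R_j=R_{j-1}(I-Q_j)$. Then
\begin{equation}\label{eq:tele}
R_jR_j^*=R_{j-1}R_{j-1}^*-R_{j-1}Q_jR_{j-1}^*.
\end{equation}
Taking traces and using~\eqref{eq:EQ} and independence, we get $\E\|R_N\|_F^2\le r(1-\frac1{2q})^N\le re^{-2L}$. By Markov's inequality, the bound
\begin{equation}\label{eq:RN}
\|R_N\|\le\frac1{2\sqrt N}
\end{equation}
fails with probability at most $4Nre^{-2L}\le\frac52Le^{-L}\gamma\le0.7\gamma$.

\emph{Step 2: comparison with a telescoping sum.} Define
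\[
A_j=R_{j-1}J^{1/2}P_jJ^{1/2}R_{j-1}^*,\qquad A_j'=R_{j-1}Q_jR_{j-1}^*.
\]
Both lie between $0$ and $I$, and $\sum_jA_j'\preceq I$ by~\eqref{eq:tele}. Let $\E_{j-1}$ denote expectation given $P_1,\dots,P_{j-1}$. Since $J^{1/2}HJ^{1/2}\preceq H\preceq2\E Q_j$, we have $\E_{j-1}A_j\preceq2\E_{j-1}A_j'$.

Put $W_j=A_j/18-A_j'/4$. Then $\|W_j\|\le1$ and $W_j^2\preceq2A_j/18^2+2A_j'/4^2$, so
\[
\E_{j-1}e^{W_j}\preceq I+\E_{j-1}[W_j+W_j^2]\preceq I+\tfrac5{81}\E_{j-1}A_j-\tfrac18\E_{j-1}A_j'\preceq I.
\]
We now follow Ahlswede and Winter~\cite{AW}. The Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for Hermitian $X,Y$, applied for $j=N,\dots,1$, gives $\E\tr\exp(\sum_jW_j)\le r$. Thus $\sum_jW_j\preceq LI$ except with probability $re^{-L}\le\gamma/8$. In that case
\begin{equation}\label{eq:sumA}
\Big\|\sum_{j=1}^NA_j\Big\|\le18\big(L+\tfrac14\big)\le\tfrac{81}4L.
\end{equation}

\emph{Step 3: reconstruction.} Assume~\eqref{eq:RN} and~\eqref{eq:sumA}, and let $x_0$ be any vector. Put $x_j=(I-P_j)x_{j-1}$, $d_j=P_jx_{j-1}$ and $u_j=J^{1/2}x_j$. By the Pythagorean theorem,
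\[
\xi^2:=\sum_{j=1}^N\|d_j\|^2=x_0^*(I-S^*S)x_0.
\]
Since $P_jx_j=0$, the vector $u_j$ is orthogonal to $J^{-1/2}\range(P_j)$, so $Q_ju_j=0$. Therefore
\[
u_{j-1}=u_j+J^{1/2}d_j=(I-Q_j)u_j+J^{1/2}P_jd_j.
\]
Multiplying by $R_{j-1}$ and summing over $j$ yields
\[
u_0=R_Nu_N+\sum_{j=1}^NR_{j-1}J^{1/2}P_jd_j.
\]
The block row matrix with blocks $R_{j-1}J^{1/2}P_j$ has norm $\|\sum_jA_j\|^{1/2}$, so the sum has norm at most $\frac92\sqrt L\,\xi$. Also $\|u_N\|\le\|u_0\|+\sum_j\|d_j\|\le\|u_0\|+\sqrt N\xi$. Consequently
\[
\|u_0\|\le\frac{\|u_0\|}{2\sqrt8}+\frac\xi2+\frac92\sqrt L\,\xi.
\]
As $L\ge2$, this gives $\|u_0\|\le6\sqrt L\,\xi$, that is, $x_0^*Jx_0\le36L\,x_0^*(I-S^*S)x_0$.
\end{proof}

In the next two lemmas, $B$ is Hermitian with eigenvalues $0<\beta_1\le\dots\le\beta_r\le1$. We fix $0<\beta\le1/12$ and write
\begin{equation}\label{eq:rho}
\Delta=\sum_{i=1}^r\log_+\frac\beta{\beta_i},\qquad\rho(k,w)=\frac32\exp\Big(\frac\Delta w-\frac{k\sqrt\beta}5\Big).
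\end{equation}
The second lemma shows that $w$ starting vectors share the cost of the small eigenvalues. It requires no gaps between eigenvalues.

\begin{lemma}\label{lem:volume}
For every matrix $G$ with $w\ge1$ columns and every $k\ge0$, there is a unit vector $c$ such that
\[
\dist\big(Gc,\ \spn\{BG,\dots,B^kG\}\big)\le\rho(k,w)\|G\|.
\]
\end{lemma}

\begin{proof}
Let $d=\lceil(2\beta)^{-1/2}\rceil$, so that $d\le\beta^{-1/2}$. With $T_d$ the Chebyshev polynomial, put
\[
y(x)=\frac{1+\beta-2x}{1-\beta},\qquad\varphi(x)=1-\frac{T_d(y(x))^2}{T_d(y(0))^2}.
\]
Then $\varphi(0)=0$, $\varphi\le1$, and $T_d(y(0))\ge1+d^2(y(0)-1)\ge2$. On $[\beta,1]$ we have $|y|\le1$, so $\varphi\ge3/4$. On $[0,\beta]$ the function $\varphi$ is concave, because $T_d^2$ is convex on $[1,\infty)$. Hence
\begin{equation}\label{eq:phi}
\tfrac34\min\{1,x/\beta\}\le\varphi(x)\le1\qquad(0\le x\le1).
\end{equation}
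Let $\Phi=\varphi(B)$, which satisfies $0\prec\Phi\preceq I$, and let $j=\lfloor k/(2d)\rfloor\ge k\sqrt\beta/2-1$. Then $\spn\{\Phi G,\dots,\Phi^jG\}\subset\spn\{BG,\dots,B^kG\}$, and $(2/3)^je^{\Delta/w}\le\rho(k,w)$ because $\log(3/2)>2/5$. It suffices to find a unit vector $c$ with
\begin{equation}\label{eq:goal}
\dist\big(Gc,\ \spn\{\Phi G,\dots,\Phi^jG\}\big)\le(2/3)^je^{\Delta/w}\|G\|.
\end{equation}
This is clear if $j=0$. For $j\ge1$, let $Z=[G,\Phi G,\dots,\Phi^{j-1}G]$, so that $[G,\Phi Z]=[Z,\Phi^jG]$.

Suppose the columns of this matrix are dependent, say $\sum_{i=i_0}^j\Phi^iGc_i=0$ with $c_{i_0}\ne0$. Multiplying by $\Phi^{-i_0}$ shows that $Gc_{i_0}\in\range(\Phi Z)$, and~\eqref{eq:goal} holds with distance zero.

Otherwise write $\vol(X)=\det(X^*X)^{1/2}$, and let $R$ be the projection of $G$ onto $\range(\Phi Z)^\perp$. The columns of $\Phi^jG-(\Phi-\frac12I)^jG$ lie in $\range(Z)$, and $\|\Phi-\frac12I\|\le\frac12$. Thus
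\[
\vol(\Phi Z)\vol(R)=\vol([G,\Phi Z])=\vol\big([Z,(\Phi-\tfrac12I)^jG]\big)\le\vol(Z)\,\big(2^{-j}\|G\|\big)^w.
\]
By Cauchy interlacing for $\Phi^2$ on $\range(Z)$, the ratio $\vol(\Phi Z)/\vol(Z)$ is at least the product of the $jw$ smallest eigenvalues of $\Phi$. By~\eqref{eq:phi}, this product is at least $(3/4)^{jw}e^{-\Delta}$. Therefore
\[
\sigma_{\min}(R)\le\vol(R)^{1/w}\le(2/3)^je^{\Delta/w}\|G\|,
\]
and the corresponding right singular vector satisfies~\eqref{eq:goal}.
\end{proof}

Lemma~\ref{lem:volume} controls some combination of the columns. The third lemma uses Gaussian columns to control a prescribed vector.

\begin{lemma}\label{lem:cg}
Fix a vector $x$, integers $k\ge1$ and $b\ge0$, and $0<\gamma<1$. Let $w=\max\{b,1\}$, and let $G$ have $b$ independent standard Gaussian columns, real or complex according to the space. Let $x_k$ minimize $(x_k-x)^*B(x_k-x)$ over a subspace containing
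\[
\mathsf K=\spn\{B^ix,\ B^iG:1\le i\le k\}.
\]
With probability at least $1-3\gamma$,
\[
\|x_k-x\|\le\frac{w\sqrt r}{\beta_1^{3/2}\gamma^{5/2}}\,\rho(k-1,w)\,\|x\|.
\]
\end{lemma}

\begin{proof}
Since $\beta_1I\preceq B\preceq I$, we have $\|x_k-x\|\le\beta_1^{-1/2}\dist(x,\mathsf K)$. For $b\le1$, apply Lemma~\ref{lem:volume} to the single column $x$. Now let $b\ge2$ and $x\ne0$, and write $\rho=\rho(k-1,b)$.

Call a matrix $G'$ with $b$ columns \emph{good} if some unit vector $c$ satisfies
\[
|c_1|\ge\gamma/\sqrt b,\qquad\dist\big(G'c,\ \spn\{BG',\dots,B^{k-1}G'\}\big)\le\rho\sqrt{rb/\gamma}.
\]
We claim that $G$ is good with probability at least $1-2\gamma$. By Markov's inequality, $\|G\|^2\le rb/\gamma$ except with probability $\gamma$. Let $c$ be given by Lemma~\ref{lem:volume}, and let $O$ be an independent Haar orthogonal or unitary $b\times b$ matrix. The matrix $GO$ has the same law, norm and Krylov space as $G$, and $(GO)(O^*c)=Gc$. The vector $O^*c$ is uniform on the unit sphere. Its first coordinate therefore has modulus below $a$ with probability at most $a\sqrt b$. Taking $a=\gamma/\sqrt b$ proves the claim.

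Let $x'=B^{-1}x$, and obtain $G'$ from $G$ by adding $\gamma x'/\|x'\|$ to the first column. A shift of length $\gamma$ changes a standard Gaussian law by at most $\gamma$ in total variation. Hence $G'$ is good with probability at least $1-3\gamma$. In that case there is $v\in\spn\{B^ix',B^iG:1\le i\le k-1\}$ with
\[
\Big\|\frac{\gamma c_1}{\|x'\|}\,x'+Gc-v\Big\|\le\rho\sqrt{rb/\gamma}.
\]
Applying $B$ does not increase the norm, sends $x'$ to $x$, and sends $Gc-v$ into $\mathsf K$. Therefore $\dist(x,\mathsf K)\le b\sqrt r\,\gamma^{-5/2}\rho\|x'\|$. Finally, $\|x'\|\le\|x\|/\beta_1$.
\end{proof}

\subsection{Conjugate gradients on a random sweep (SweepCG)}\label{sub:single}
Algorithm~\ref{alg:single} is well defined for every choice of blocks. Indeed, $\|S_\omega x\|=\|x\|$ holds exactly when $P_{\tau_j,\omega}x=0$ for all $j$. By~\eqref{eq:B}, we thus have $0\preceq B_\omega\preceq I$ and
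\[
\range(B_\omega)=\sum_j\range(P_{\tau_j,\omega})\subset\range(M_\omega^*).
\]
By~\eqref{eq:step}, the columns of $F_\omega$ lie in $\range(B_\omega)$, even if $\tM\tX=\tY$ is inconsistent. The output therefore lies in $\range(\tM^*)$. It is real, because conjugate frequencies have conjugate iterates.

Each stage of Algorithm~\ref{alg:fac} inherits the error of the previous one, so we allow an arbitrary perturbation of the data.

\begin{theorem}[Convergence of SweepCG]\label{thm:single}
There is an absolute constant $C_0\ge1$ with the following property. Let Assumption~\ref{as:cover} hold, and let $\varepsilon,\delta,b,w$ be as in Theorem~\ref{thm:main}. Apply Algorithm~\ref{alg:single} to the data $\tM\tX^\ddagger+\tE$, where $\tX^\ddagger\in\range(\tM^*)$ and $\tE$ are fixed. Suppose that for some $0<\eta\le1/q_\tM$,
\[
t\ge C_0L_\tM^{3/2}\sqrt{\frac{q_\tM}\eta}\left(\frac{\Delta_\tM(\eta)}w+\log\frac{K_\tM}\varepsilon\right).
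\]
Then with probability at least $1-\delta/3$ the output $\tX$ satisfies
\[
\|\tX-\tX^\ddagger\|_F\le\varepsilon\|\tX^\ddagger\|_F+K_\tM^{C_0}\,\frac{\|\tE\|_F}{\|\tM\|}.
\]
\end{theorem}

\begin{proof}
We drop the subscript $\tM$ from the constants, and note that $K\ge2$ and $L\le\log(72K)$. At frequency $\omega$ we work on $\range(M_\omega^*)$, whose dimension is at most $m_1$. We use real scalars if $\omega\in\{0,p/2\}$ and complex scalars otherwise. Frequencies with $M_\omega=0$ contribute no error and are omitted.

\emph{The spectrum of the sweep.} Apply Lemma~\ref{lem:sweep} with $\gamma=\delta/(9p)$ at each frequency. By a union bound and Weyl's monotonicity theorem, with probability at least $1-\delta/9$ the ordered eigenvalues of $B_\omega$ on $\range(M_\omega^*)$ satisfy
\begin{equation}\label{eq:eigs}
\beta_{\omega,i}\ge\frac1{36L}\cdot\frac{q\lambda_{\omega,i}}{1+q\lambda_{\omega,i}}\ge\frac{\min\{1,q\lambda_{\omega,i}\}}{72L}\qquad\text{for all }\omega,i.
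\end{equation}
By Markov's inequality, with probability at least $1-\delta/9$ we also have
\begin{equation}\label{eq:markov}
\sum_{j=1}^N\|\tM_{\tau_j::}^\dagger\|\le\frac{9N\chi}{\delta\|\tM\|}.
\end{equation}
Fix blocks for which both hold. Then $\beta_{\omega,1}\ge\lambda/(72L)$. Put $\beta=q\eta/(72L)\le1/12$. Since $q\eta\le1$, inequality~\eqref{eq:eigs} gives $\beta_{\omega,i}\ge\beta\min\{1,\lambda_{\omega,i}/\eta\}$. Hence the quantity $\Delta$ in~\eqref{eq:rho} is at most $\Delta_\tM(\eta)$ at every frequency.

\emph{The limit of the iteration.} The map $\Sweep$ is linear in the pair of its arguments, and $\Sweep(\tX^\ddagger;\tM\tX^\ddagger)=\tX^\ddagger$. Thus $\tF=\tB\tX^\ddagger+\Sweep(\bm0;\tE)$. Since $\range(B_\omega)=\range(M_\omega^*)$ by~\eqref{eq:eigs},
\[
\tX^\infty:=\tB^\dagger\tF=\tX^\ddagger+\tB^\dagger\Sweep(\bm0;\tE).
\]
Each step of $\Sweep(\bm0;\tE)$ applies a contraction and adds $\tM_{\tau_j::}^\dagger\tE_{\tau_j::}$. By~\eqref{eq:markov} and $N\le5qL$,
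\begin{equation}\label{eq:bias}
\|\tX^\infty-\tX^\ddagger\|_F\le\frac{72L}\lambda\cdot\frac{18N\chi}{\delta}\cdot\frac{\|\tE\|_F}{\|\tM\|}\le\frac{K^{C_0}}2\cdot\frac{\|\tE\|_F}{\|\tM\|}
\end{equation}
for a sufficiently large absolute constant $C_0$.

\emph{The CG error.} The tensor $\tX^\infty$ does not depend on $\tG$. The projection of $G_\omega$ onto $\range(M_\omega^*)$ is standard Gaussian on that space, and replacing $G_\omega$ by it leaves $B_\omega G_\omega$ unchanged. By Fact~\ref{fact:cg}, Lemma~\ref{lem:cg} applies to each of the $lp$ columns of the Fourier slices of $\tX^\infty$. Take $\gamma=\delta/(27lp)$. With probability at least $1-\delta/9$, every column has relative error at most
\[
\frac32\Big(\frac{72Lm_1}\lambda\Big)^{3/2}\Big(\frac{27lp}\delta\Big)^{5/2}\exp\Big(\frac{\Delta_\tM(\eta)}w-\frac{(k-1)\sqrt\beta}5\Big).
\]
The factor before the exponential is at most an absolute power of $K$. Moreover,
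\[
k-1\ge\frac t{2N}-3,\qquad\frac{2N}{\sqrt\beta}\le85L^{3/2}\sqrt{\frac q\eta}.
\]
If $C_0$ is large enough, the hypothesis on $t$ therefore ensures that $k\ge1$ and that all these relative errors are at most $\varepsilon$. Parseval's identity gives $\|\tX-\tX^\infty\|_F\le\varepsilon\|\tX^\infty\|_F$, whence
\[
\|\tX-\tX^\ddagger\|_F\le\varepsilon\|\tX^\ddagger\|_F+2\|\tX^\infty-\tX^\ddagger\|_F.
\]
Now apply~\eqref{eq:bias}. The three failure probabilities add up to $\delta/3$.
\end{proof}

\subsection{FacSweepCG and its extended version}\label{sub:fac}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $A=K^{C_0}$ and $\varepsilon_0=\varepsilon/(3A^2)$. Since $K\ge2$, we have $\log(K_\tM/\varepsilon_0)\le(2C_0+3)\log(K/\varepsilon)$. With $C=C_0(2C_0+3)$, Theorem~\ref{thm:single} applies with accuracy $\varepsilon_0$ to each stage, conditionally on the earlier stages. With probability at least $1-\delta$, its conclusion holds in every stage.

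In both parts, uniqueness of $\tZ^\ddagger$ means that every $U_\omega$ has full column rank, so $\tZ^\ddagger\in\range(\tU^*)$. Also $\tX^\ddagger\in\range(\tV^*)$ and $\tZ^\ddagger=\tV\tX^\ddagger$.

In part (1), $\widetilde\tY=\tU\tZ^\ddagger$. In part (2), the normal equations give $\tU^*\tY=\tU^*(\tU\tZ^\ddagger)$, so the first stage has unperturbed data and target $\tU\tZ^\ddagger\in\range(\tU)$. In either case,
\[
\|\widetilde\tY-\tU\tZ^\ddagger\|_F\le\varepsilon_0\|\tU\|\|\tZ^\ddagger\|_F.
\]
Theorem~\ref{thm:single} with $\tM=\tU$ and $\tE=\widetilde\tY-\tU\tZ^\ddagger$ then gives
\[
\|\tZ^{(t)}-\tZ^\ddagger\|_F\le(1+A)\varepsilon_0\|\tZ^\ddagger\|_F\le(1+A)\varepsilon_0\|\tV\|\|\tX^\ddagger\|_F.
\]
Finally, with $\tM=\tV$ and $\tE=\tZ^{(t)}-\tZ^\ddagger$,
\[
\|\tX^{(t)}-\tX^\ddagger\|_F\le(1+A+A^2)\varepsilon_0\|\tX^\ddagger\|_F\le\varepsilon\|\tX^\ddagger\|_F.\qedhere
\]
\end{proof}

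Restarting gives a guarantee in expectation, as in~\cite{Fac}, at the price of one residual evaluation per round.

\begin{corollary}\label{cor:ms}
In either part of Theorem~\ref{thm:main}, take $\delta=1/4$, $\varepsilon=1/(2K^2)$ and $t$ as required there. Set $\tX_{[0]}=\bm0$. In round $i$, run Algorithm~\ref{alg:fac} with fresh randomness on the data $\tY-\tU\tV\tX_{[i-1]}$. Add its output to $\tX_{[i-1]}$ unless this increases the residual norm, and call the result $\tX_{[i]}$. Then
\[
\E\|\tX_{[i]}-\tX^\ddagger\|_F^2\le K^4\,2^{-i}\,\|\tX^\ddagger\|_F^2.
\]
\end{corollary}

\begin{proof}
For $x\in\range(M_\omega^*)$ we have
\[
\lambda_\tM\|x\|^2\le\E\|P_{\tau,\omega}x\|^2\le\|x\|\,\|M_\omega x\|\,\E\|\tM_{\tau::}^\dagger\|,
\]
so $\|M_\omega x\|\ge\|\tM\|\|x\|/K$. Since every $U_\omega$ has full column rank, each $\tE\in\range(\tV^*)$ satisfies
\begin{equation}\label{eq:equiv}
K^{-2}\|\tU\|\|\tV\|\|\tE\|_F\le\|\tU\tV\tE\|_F\le\|\tU\|\|\tV\|\|\tE\|_F.
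\end{equation}
The errors $\tE_i=\tX^\ddagger-\tX_{[i]}$ always lie in $\range(\tV^*)$. The system in round $i$ therefore satisfies the hypotheses of the theorem, with solution $\tE_{i-1}$. By the normal equations, the squared residual norm of $\tX_{[i]}$ is $\|\tU\tV\tE_i\|_F^2$ plus a constant. Thus $\|\tU\tV\tE_i\|_F^2$ never increases. By the theorem and~\eqref{eq:equiv}, it falls by a factor of at least $4$ with conditional probability at least $3/4$. Its expectation is at least halved in each round, and~\eqref{eq:equiv} completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

We evaluate the bounds analytically, with $\delta$ fixed.

\subsection{A separation from Kaczmarz and Krylov methods}\label{sub:separation}
This example shows that neither ingredient of SweepCG attains Theorem~\ref{thm:main} alone. Let $p=l=1$, $b=0$ and $n=a^2$, where $a\ge4$ is a power of two. Let $V=I_n$, with a single block. Let $U=Q\diag(\sigma_1,\dots,\sigma_n)$, where $Q$ is an orthogonal matrix with entries $\pm n^{-1/2}$, and sample single rows of $U$ uniformly. Take $\sigma_1=\zeta$ with $0<\zeta^2\le1/a$. Let the next $a+1$ values of $\sigma_i^2$ be the extreme points of the degree-$a$ Chebyshev polynomial on $[1/a,a]$, and let the others equal $1$.

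The rows of $U$ have equal norms and $n\le\|U\|_F^2\le2n$, so $H=\diag(\sigma_i^2)/\|U\|_F^2$. We may take $q=n$. Only one eigenvalue can lie below $\eta=1/(2na)$, and $\Delta_U(\eta)\le2\log(1/\zeta)$. For every right-hand side, Theorem~\ref{thm:main} thus requires
\[
O\Big(n^{5/4}\log^{3/2}(n)\,\log\frac n{\zeta\varepsilon}\Big)
\]
projections.

FacTBRK reduces here to the randomized Kaczmarz method for $U$. For the solution $x^\ddagger=e_1$, its mean error is $-(I-H)^te_1$. Its mean squared error is therefore at least $(1-\zeta^2/n)^{2t}$, and it needs $\Omega(n/\zeta^2)$ steps. The momentum bound $\sqrt{q/\lambda_U}$ is also polynomial in $1/\zeta$.

Next consider CGLS or LSQR started at zero. After at most $a$ steps, the error is $f(U^*U)x^\ddagger$ up to sign, with $\deg f\le a$ and $f(0)=1$. Let $\ell_i$ be the Lagrange polynomials of the $a+1$ Chebyshev points. The values $\ell_i(0)$ alternate in sign, so
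\[
\Lambda:=\sum_i|\ell_i(0)|=T_a\Big(\frac{a^2+1}{a^2-1}\Big)=\cosh\Big(a\log\frac{a+1}{a-1}\Big)<4.
\]
Let $x^\ddagger$ have entries $|\ell_i(0)|^{1/2}$ in the corresponding coordinates and zeros elsewhere. Since $1=\sum_i\ell_i(0)f(\sigma_i^2)$, the Cauchy--Schwarz inequality gives
\[
\|f(U^*U)x^\ddagger\|^2\ge\frac1\Lambda=\frac{\|x^\ddagger\|^2}{\Lambda^2}>\frac{\|x^\ddagger\|^2}{16}.
\]
Each step reads all $n$ rows, so these methods need more than $n^{3/2}$ row reads to reach relative error $1/4$. For $\zeta=n^{-10}$, say, our count is $\widetilde O(n^{5/4})$, which is polynomially smaller than all three.

\subsection{Twice blurred video}
Consider $l\le n$ frames of size $n\times p$. Let both $\tU$ and $\tV$ represent the periodic $h\times h$ averaging filter, where $h\ge3$ is fixed, odd, smaller than $n$ and $p$, and coprime to $np$. Each Fourier slice is a nonzero multiple of the $n\times n$ circulant averaging matrix. Under uniform sampling of single row slices we may take $q=n$. The eigenvalues of $H_\omega$ are $h/n$ and
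\[
\frac{\sin^2(\pi hj/n)}{hn\sin^2(\pi j/n)},\qquad j=1,\dots,n-1.
\]
Multiplication by $h$ permutes the nonzero residues modulo $n$, and $\sin x\ge2x/\pi$ on $[0,\pi/2]$. Hence $\lambda_{\omega,i}\ge i^2/(hn^3)$. The index with $hj\equiv1\pmod n$ has $|\sin(\pi j/n)|\ge1/h$, so $\lambda_{\omega,1}\le\pi^2h/n^3$.

Up to logarithms, the bound of~\cite{Fac} is therefore $n^3$ projections, and the momentum bound is $n^2$. Take $b=l$ and $\eta=l^2/(hn^3)$. Then $\Delta(\eta)\le2\sum_{i\le l}\log(l/i)\le2l$, and $K$ is polynomial in $n$ and $p$. Theorem~\ref{thm:main} gives $\widetilde O(n^2/l)$ projections. Periodic blurs can also be inverted by a two-dimensional Fourier transform; the example serves only to compare the bounds on a filter of the kind used in~\cite{Fac}.

\section{Conclusion}

A random sweep of $O(q\log(qm_1p/\delta))$ block projections dominates a scaled and truncated expected projector, up to a logarithmic factor, at all frequencies simultaneously. Conjugate gradients on such sweeps solve the consistent and inconsistent factorized problems of~\cite{Fac} at an accelerated rate. The eigenvalues below any threshold enter only through the sum of their logarithms, divided by the number of auxiliary slices when these are used.

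The method needs a valid constant $q$ in~\eqref{eq:q}. When there are no small outliers, its bound exceeds that of tuned momentum by logarithmic factors, and we do not know whether these can be removed. The analysis also assumes exact arithmetic. Since rounding can delay the response of CG to outlying eigenvalues, a finite precision analysis is a natural next step.

\end{document}
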